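# DETECTING MANY SMALL JUMPS: WEIGHTED χ² AND ITS HIGHER POWERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sum of a Hölder function and a step function with separated jumps is observed in white noise. We find the detection boundary, up to a constant factor, for every vector of jump sizes: the jumps can be detected if and only if one of their even power sums exceeds an explicit level. One test attains the whole boundary. As a consequence, the minimax rate for testing that the sum of squared jumps vanishes has infinitely many elbows as the number of jumps varies. For estimation of this functional, the better of a weighted χ² statistic and thresholding is optimal up to a logarithm. Over an intermediate range, estimation is polynomially harder than testing.

*Key words and phrases:* Change points, detection boundary, moment matching, quadratic functional, Riesz product, Wiener's theorem.

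## 1. Introduction

Suppose that we observe $dY(t)=f(t)\,dt+n^{-1/2}dW(t)$ on $[0,1]$, where

$$f(t)=g(t)+\sum_j a_j1\{t\ge\tau_j\}.\tag{1.1}$$

The function $g$ is smooth but unknown, and the number, locations and signs of the jumps are also unknown. Müller and Stadtmüller (1999) asked how to decide whether there are any jumps, and based a test on an estimate of $\gamma(f)=\sum a_j^2$. Johnstone (2001, Section 4, Remark 4) noted that Wiener's theorem makes $\gamma$ a limit of weighted quadratic functionals, and proposed studying it with weighted χ² statistics. Such statistics can pool jumps that are too small to be seen individually. We determine how much can be gained by pooling, and which statistics achieve the gain.

Fix $\alpha>1/2$ and put $q=\lfloor\alpha\rfloor+1$. Let $\mathcal H$ be the Hölder–Zygmund class of continuous functions whose $q$th differences at every step $h$ are bounded by $h^\alpha$. Some separation of the jumps is necessary, since two opposite jumps close together are invisible. Let $\mathcal F(\Delta)$ consist of the functions (1.1) with $g\in\mathcal H$ and with the $\tau_j$ at distance at least $\Delta$ from each other and from the endpoints. Throughout,

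$$L=\lceil\log n\rceil,\qquad \delta_*=(L/n)^{1/(2\alpha+1)},\qquad \delta_*\le\Delta\le1/4 .$$

Here $\delta_*$ is the usual bandwidth for finding a single jump, which must have size of order $\delta_*^\alpha$ to be detected.

For $1\le k\le L$, define

$$\lambda_k=\max(1,k^2/L),\qquad \delta_k^{\,2\alpha+1-1/(2k)}=\lambda_k/n,\qquad \rho_k=\delta_k^{\,\alpha-1/(2k)}.\tag{1.2}$$

Our main result is that detectability is governed by the norm

$$\|a\|_*=\max_{1\le k\le L}\frac{\|a\|_{2k}}{\rho_k}.\tag{1.3}$$

To see where the levels come from, sum the $k$th powers of the local energies of $f$ at scale $h$. The jumps contribute $h^k\sum a_j^{2k}$, the smooth part up to $h^{(2\alpha+1)k-1}$, and the noise about $n^{-k}h^{-1/2}$. For fixed $k$, the last two balance at $h=\delta_k$. The case $k=1$ is a weighted χ² statistic, and $k=L$ is equivalent to a scan for one jump. Every fixed order is the best one for some range of the number of jumps.

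Kernel, wavelet and local polynomial methods for locating individual jumps on a smooth background are given by Müller (1992), Wang (1995) and Spokoiny (1998). Fitting of step functions is studied by Boysen et al. (2009). For sparse signals without a background, see Baraud (2002), Donoho and Jin (2004), and Collier, Comminges and Tsybakov (2017). In the last of these, testing and estimation of the Euclidean norm have the same rate, with one elbow. We know of no earlier minimax analysis of (1.1) with many individually undetectable jumps.

Several ingredients have precedents. Power variations are used to test for jumps of semimartingales (Aït-Sahalia and Jacod (2009)), and products across scales are used in edge detection (Sadler and Swami (1999)). Unbiased estimation of polynomials and construction of priors by duality follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

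Section 2 states the detection theorem and constructs the test. Section 3 shows how smooth functions can imitate jumps, which gives the lower bounds. Section 4 treats testing and estimation of $\gamma(f)$.

## 2. The Detection Boundary

Write $a(f)$ for the vector of jumps of $f$. Say that $f$ *carries* $a\in\mathbb R^K$ if it has $K$ distinct jumps of absolute sizes at least $|a_1|,\dots,|a_K|$. In that case $\|a(f)\|_*\ge\|a\|_*$.

**Theorem 2.1.** *Given $\alpha>1/2$ and $\eta\in(0,1)$, there are positive constants $c,C,n_0$ such that the following hold for $n\ge n_0$ and $\delta_*\le\Delta\le1/4$.*

(i) *There is a randomized test, depending only on $n,\alpha,\eta$, that has level $\eta$ on $\mathcal H$ and power at least $1-\eta$ at every $f\in\mathcal F(\Delta)$ with $\|a(f)\|_*\ge C$.*

(ii) *If $a$ has $K\le c/\Delta$ entries, all nonzero, and $\|a\|_*\le c$, then every test $\phi$ satisfies*

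$$\sup_{g\in\mathcal H}E_g\phi+\sup_fE_f(1-\phi)\ge1-\eta .$$

*The second supremum is over those $f\in\mathcal F(\Delta)$ that carry $a$ and have at most $CK$ jumps.*

Below, $n$ is large and $c,C$ are positive constants that may change from line to line. They never depend on $n,k,K,\Delta$ or $f$. For a given $k\le L$, put $R=L/k$ and $u=\min(k,R)$. Then

$$\lambda_k=k/u,\quad n\delta_k^{2\alpha+1}\le\lambda_ke^{-cR},\quad cR\le\log(\delta_*/\delta_k)\le CR,\quad \rho_L\asymp\delta_*^\alpha.\tag{2.1}$$

Take an orthonormal wavelet basis $\{\psi_I\}$ of $L_2(\mathbb R)$, indexed by dyadic intervals, of class $C^q$ and with $q$ vanishing moments (Daubechies (1992)). Each $\psi_I$, and the corresponding scaling function, is supported in an interval $S_I$ of length $S|I|$, where $S$ is a fixed integer. We use three facts, proved along with (2.1) in the Appendix.

- **(W1)** If $g\in\mathcal H$ and $S_I\subset[0,1]$, then $|\langle g,\psi_I\rangle|\le C|I|^{\alpha+1/2}$.
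- **(W2)** A series in scaling functions of scale $D$ and wavelets of scales at most $D$ belongs to $\mathcal H$ if its coefficients are bounded by $c|I|^{\alpha+1/2}$.
- **(W3)** The coefficient $\langle1_{[\tau,\infty)},\psi_I\rangle$ vanishes unless $\tau\in S_I$, and is at most $C|I|^{1/2}$ in absolute value. There is an integer $p$ such that, for all $\tau$ and all dyadic $h$, the sum of its squares over $2^{-p}h<|I|\le h$ is at least $ch$.

We also use Theorem 8 of Carbery and Wright (2001), in the following form. If $X$ is a nonzero real polynomial of degree at most $d$ in Gaussian variables, then, with an absolute constant,

$$P(|X|^{1/d}\le t)\le Ct/E|X|^{1/d}.\tag{2.2}$$

**Proof of Theorem 2.1(i).** 1°. *The statistics.* Fix $k\le L$. Let $v=\lfloor c_1u\rfloor$, where $c_1<1$ is a constant small enough that

$$n(2^{pv}\delta_k)^{2\alpha+1}\le\lambda_k,\qquad 2^{2\alpha pvk}\le(\delta_k/\delta_1)^{2\alpha-1}.\tag{2.3}$$

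The first inequality can be arranged by (2.1). For the second, $v=0$ when $k=1$, while for $k\ge2$ we have $vk\le c_1L$ and $\delta_k/\delta_1\ge n^c$.

Choose a dyadic $h$ with $\delta_k/(8S)<h\le\delta_k/(4S)$, and set $h_i=2^{pi}h$ for $|i|\le v$. By (2.3), $Sh_v\le\delta_*/4$. Define the local energy

$$Q_i(x,\theta)=\sum\bigl\{\theta_I^2:\ 2^{-p}h_i<|I|\le h_i,\ S_I\subset[0,1],\ \operatorname{dist}(x,S_I)\le h_i\bigr\}.$$

This sum has a bounded number of terms.

Choose $i_1,\dots,i_k\in[-v,v]$ by listing pairs $(i,-i)$ as $i$ cycles through $0,\dots,v$, with a final $0$ if $k$ is odd. Then $\prod_l h_{i_l}=h^k$, and each value occurs at most $k/(v+1)+3\le C\lambda_k$ times. Put

$$P_k(\theta)=\int_0^1\prod_{l=1}^kQ_{i_l}(x,\theta)\,dx,\qquad T_k=P_k(y+\mathrm i\,n^{-1/2}z'),$$

where $y_I=\int\psi_I\,dY$ and the $z'_I$ are auxiliary independent $N(0,1)$ variables. Thus $T_k=P_k(\theta+n^{-1/2}\zeta)$, where $\theta_I=\langle f,\psi_I\rangle$ and $\zeta$ has independent, circularly symmetric complex Gaussian coordinates. In particular, $ET_k=P_k(\theta)$. Note that $P_1$ is a weighted sum of squares with comparable weights, as in Johnstone (2001).

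The test rejects if $|T_k|>(t\delta_k^{2\alpha+1})^k$ for some $k\le L$, where $t$ is a constant.

2°. *Level.* Let $f\in\mathcal H$. By (W1), $P_k(\theta)\le(C\delta_k^{2\alpha+1})^k$. If the index $i$ occurs $d$ times, Gaussian moments and (2.3) give

$$E|Q_i(x,\theta+n^{-1/2}\zeta)|^{2d}\le\{C(h_i^{2\alpha+1}+d/n)\}^{2d}\le(C\lambda_k/n)^{2d}.$$

Different indices $i$ involve independent variables. So do the integrands at points more than $Ch_v$ apart, and $h_v\le C^k\delta_k$. Hence

$$E|T_k-ET_k|^2\le C^k\delta_k(\lambda_k/n)^{2k}=C^k\delta_k^{2k(2\alpha+1)}.$$

The level is therefore at most $\sum_k(C/t)^{2k}$, which is at most $\eta$ for large $t$.

3°. *Signal.* Call a jump *large for order $k$* if $|a_j|\ge C_1(2^{pv}\delta_k)^\alpha$. Take $C_1$ sufficiently big. For such a jump, (W1) and (W3) give $Q_i(x,\theta)\ge ca_j^2h_i$ for all $i$ whenever $|x-\tau_j|\le h_{-v}$, since no relevant $S_I$ contains two jumps. Consequently

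$$P_k(\theta)\ge c^k\delta_k^{k+1}\sum_{\text{large}}a_j^{2k}.\tag{2.4}$$

Suppose $\|a(f)\|_{2k}\ge C_0\rho_k$, with $C_0\ge4C_1$. Either the large jumps or the remaining jumps have $\ell_{2k}$ norm at least $C_0\rho_k/2$. In the second case, (2.3) gives

$$\|a(f)\|_2^2\ge\frac{(C_0/2)^{2k}\delta_k^{2\alpha k-1}}{\{C_1(2^{pv}\delta_k)^\alpha\}^{2k-2}}\ge(C_0/2)^2\delta_1^{2\alpha-1}=(C_0\rho_1/2)^2.$$

The jumps that are not large for order one have sum of squares at most $C_1^2\delta_1^{2\alpha}/\Delta\le C_1^2\rho_1^2$. So in both cases there is an order, again denoted $k$, whose large jumps have $\ell_{2k}$ norm at least $C_0\rho_k/4$. For this order, (2.4) gives $P_k(\theta)\ge(cC_0^2\delta_k^{2\alpha+1})^k$.

4°. *Power.* The function $w\mapsto|P_k(\theta+wn^{-1/2}\zeta)|^{1/(2k)}$ is subharmonic, and $w\zeta$ has the law of $\zeta$ when $|w|=1$. Therefore $E|T_k|^{1/(2k)}\ge P_k(\theta)^{1/(2k)}$. Apply (2.2) to $X=|T_k|^2$ with $d=4k$. The probability of accepting is at most $C\sqrt t/C_0$, which is at most $\eta$ for large $C_0$. ∎

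Part (ii) follows from a comparison between distributions of jump sizes, which we use again for estimation. Set $\rho_k=\rho_L$ for $k>L$.

**Proposition 2.2.** *There is $c_0>0$, and for each $\eta>0$ there is $\epsilon>0$, with the following property. Let $\delta_*\le\Delta\le c_0$. Let $\nu_+$ and $\nu_-$ be symmetric positive measures on $[-\epsilon\rho_L,\epsilon\rho_L]$, each of mass at most $c_0/\Delta$, such that*

$$\Bigl|\int a^{2k}\,d(\nu_+-\nu_-)\Bigr|\le(\epsilon\rho_k)^{2k},\qquad k\ge1.\tag{2.5}$$

*Then there are priors $\Pi_\pm$ on $\mathcal F(\Delta)$ whose induced laws of $Y$ are within total variation distance $\eta$. Under $\Pi_\pm$, the jumps of $f$ are the nonzero members of $A_1,-A_1,\dots,A_M,-A_M$. Here $M\ge c_0/\Delta$, and the $A_i$ are i.i.d. with law equal to $\nu_\pm/(2M)$ away from zero.*

**Proof of Theorem 2.1(ii).** Order the entries so that $|a_1|\ge\dots\ge|a_K|$. Take $\nu_-=0$, and let $\nu_+$ put mass $T/2$ at each of $\pm a_1,\dots,\pm a_K$, where $T\ge4$ is a constant. If $c$ is small relative to $T$, Proposition 2.2 applies with $\eta/3$ in place of $\eta$.

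The prior $\Pi_-$ is supported on $\mathcal H$. Under $\Pi_+$, the number of $i$ with $|A_i|\ge|a_j|$ is binomial with mean at least $Tj/2$. It is less than $j$ with probability at most $e^{-Tj/16}$. For large $T$, therefore, $f$ carries $a$ with probability at least $1-\eta/3$. By Markov's inequality, $f$ has at most $3TK/\eta$ jumps with probability at least $1-\eta/3$. The result follows. ∎

## 3. Imitating Jumps by Smooth Functions

We first divide the observations into independent cells. Choose a dyadic $D\in[\delta_*,2\delta_*)$ and set

$$J=\lceil\Delta/D\rceil,\qquad \ell=(2S+2)JD,\qquad M=\lfloor1/(4\ell)\rfloor,\qquad N=MJ.$$

For small $c_0$, we have $M\ge c_0/\Delta$ and $N\asymp1/D$.

Lay out $M$ consecutive *sections* of length $4\ell$, starting at zero. In the section with left endpoint $o$, consider the intervals

$$o+\ell+(2S+2)iD+[0,D),\qquad 0\le i<J.$$

The *cell* attached to such an interval is the set of $I$ with $|I|\le D$ for which $S_I$ meets the interval or its translate by $\ell$. The $N$ cells are disjoint translates of one another.

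In this section, coefficients are multiplied by $\sqrt n$. The data in one cell then have law $P_\theta=\bigotimes_IN(\theta_I,1)$. Write $\Lambda_\theta=dP_\theta/dP_0$. Say that $I$ has level $r\ge0$ if $|I|=h_r:=2^{-r}D$. A cell has at most $C2^r$ coordinates of level $r$.

We use two kinds of signal in a cell. The first kind is smooth, and lies in

$$\mathcal B=\{\theta:\ |\theta_I|\le\bar b_r\text{ at level }r\},\qquad \bar b_r=c\sqrt n\,h_r^{\alpha+1/2},$$

with $c$ as in (W2). Note that $\bar b_r^2\asymp L2^{-(2\alpha+1)r}$. The second kind is $a\xi(\tau)$, where

$$\xi_I(\tau)=\sqrt n\,\langle1_{[\tau,\tau+\ell)},\psi_I\rangle$$

and $\tau$ is uniform on the interval attached to the cell. This signal represents $a1_{[\tau,\tau+\ell)}$ minus its projection on the scaling functions of scale $D$.

**Lemma 3.1.** *Let $0<\beta\le1/4$, and suppose that (2.5) holds with $\epsilon$ sufficiently small in terms of $\beta$ and $\alpha$. Put*

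$$X=N^{-1}\int E_\tau(\Lambda_{a\xi(\tau)}-1)\,d(\nu_+-\nu_-)(a).$$

*There is a finitely supported signed measure $\sigma$ on $\mathcal B$, of total mass zero and total variation $\|\sigma\|\le\beta$, such that*

$$X=\int\Lambda_\theta\,d\sigma(\theta)+e,\qquad E_0e=0,\qquad E_0e^2\le\beta^2/N.\tag{3.1}$$

**Proof of Proposition 2.2.** Placing jumps independently in the cells would violate the spacing condition. We instead allow at most one pair of jumps per section, and randomize the law of the smooth part to compensate.

For $|t|\le1$, define a probability measure on $\mathcal B$ by

$$\mu_t=\Bigl(1-\frac{\|\sigma\|}{2\beta}\Bigr)\delta_{\{0\}}+\frac{|\sigma|+t\sigma}{2\beta},$$

where $\delta_{\{0\}}$ is the unit mass at zero. Its data density $p_t=\int\Lambda_\theta\,d\mu_t$ is at least $1/2$, and (3.1) reads $X=2\beta\,\partial_tp_t+e$. Let $\pi(t)=1-|t|$ and $\pi_\pm=\frac12\pm\beta\pi'$. These are probability densities on $[-1,1]$.

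Under $\Pi_\pm$ the sections are independent. In each section, choose between two schemes with equal probability.

- Draw $t$ from $\pi_\pm$, and fill all $J$ cells independently from $\mu_t$.
- Draw $t$ from $\pi$ and select one cell uniformly. Put $a\xi(\tau)$ there, with $a$ drawn from $\nu_\pm/M$ completed by an atom at zero. Fill the other cells independently from $\mu_t$.

All coefficients outside the cells are zero. The jumps have the stated law and the required spacing. The scaling coefficients of the subtracted projections are at most $C\epsilon\rho_LD^{1/2}\le C\epsilon D^{\alpha+1/2}$ in the original units. By (W2), $f\in\mathcal F(\Delta)$ if $\epsilon$ is small.

Let $\bar p_\pm$ be the data densities of a section. In the selected cell, the two densities differ by $JX$. Writing $y_1,\dots,y_J$ for the data in the cells and $e_t=\sum_i e(y_i)\prod_{l\ne i}p_t(y_l)$, we obtain

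$$\bar p_+-\bar p_-=\beta\int\pi'p_t^{\otimes J}dt+\beta\int\pi\,\partial_t(p_t^{\otimes J})\,dt+\frac12\int\pi e_t\,dt=\frac12\int\pi e_t\,dt .$$

Also $\bar p_-\ge\frac18\int p_t^{\otimes J}dt$. Cauchy–Schwarz and $E_0e=0$ give

$$E_0\frac{(\bar p_+-\bar p_-)^2}{\bar p_-}\le2\int E_0\frac{e_t^2}{p_t^{\otimes J}}\,dt=2J\int E_0\frac{e^2}{p_t}\,dt\le\frac{8\beta^2}M.$$

The χ² divergence over all $M$ sections is at most $\exp(8\beta^2)-1$. Take $\beta$ small. ∎

### 3.1. Coefficients of bounded power series

We prove Lemma 3.1 by duality. The expectation of a statistic is a power series in $\theta$, and we must show that a series bounded on $\mathcal B$ responds only weakly to jumps. The next lemma supplies the coefficient bound.

We use multi-index notation. Say that a set $\Gamma$ of multi-indices has *private variables* if each $m\in\Gamma$ is assigned a coordinate in its support that is in the support of no other member of $\Gamma$.

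**Lemma 3.2.** *Let $\Phi(\theta)=\sum\varphi_m\theta^m$ have real coefficients with $\sum m!\,\varphi_m^2\le N$. Suppose $|\Phi|\le1$ on the real box $\{|\theta_I|\le b_I\}$, where $V=\sum b_I^2<\infty$.*

*Let $\Gamma$ be a finite set of multi-indices of degree $2k$ with private variables, and let $V'$ be the sum of $b_I^2$ over those variables. Suppose that an integer $j\ge1$ satisfies $Ne^{V+TV'}\le T^j$ for some $T\ge1$. Then, for each $\vartheta\in(0,1]$,*

$$\sum_\Gamma|\varphi_m|b^m\le j\,e^{C_\vartheta(k+V)}Z^\vartheta,\qquad Z^2=N\sum_\Gamma\frac{b^{2m}}{m!}.$$

**Proof.** The left side is at most $Z$ by Cauchy–Schwarz, so assume $Z\ge1$.

Delete from $\Phi$ all monomials containing more than $j$ distinct private variables. On the box, their sum is at most $(NT^{-j}e^{V+TV'})^{1/2}\le1$ in absolute value, again by Cauchy–Schwarz. No member of $\Gamma$ is deleted. From now on $\Phi$ denotes the remaining series, which is bounded by 2 on the box.

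Let $U_I$ be independent uniform angles, let $s_m=\operatorname{sgn}\varphi_m$, and define

$$G(t)=t^{-2k}E\Bigl[\Phi(tb\cos U)\sum_\Gamma s_m\cos\langle m,U\rangle\Bigr],$$

where $b\cos U$ has coordinates $b_I\cos U_I$. The expectation $E[(\cos U)^{m'}\cos\langle m,U\rangle]$ vanishes unless $m'\ge m$, and equals $4^{-k}$ when $m'=m$. Hence $G$ is entire and

$$G(0)=4^{-k}\sum_\Gamma|\varphi_m|b^m.$$

For real $t\in[1/2,1]$, integrate against a Riesz product to form

$$x\mapsto E\Bigl[\Phi(tb\cos U)\prod_\Gamma\{1+xs_m\cos\langle m,U\rangle\}\Bigr].$$

Because of the private variables, the product has mean one, and terms containing more than $j$ of its cosines are orthogonal to $\Phi(tb\cos U)$. The product is nonnegative for $|x|\le1$. So the displayed function is a polynomial of degree at most $j$, bounded by 2 on $[-1,1]$. By Bernstein's inequality its derivative at zero is at most $2j$ in absolute value. Thus

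$$|G(t)|\le2j\,4^k,\qquad 1/2\le t\le1.\tag{3.2}$$

Next, each $m'$ dominates at most $|m'|\le2^{|m'|}$ members of $\Gamma$. For complex $t$, Cauchy–Schwarz therefore gives

$$|G(t)|\le|t|^{-2k}\sqrt N\Bigl(\sum_{m\in\Gamma}\sum_{m'\ge m}\frac{(2|t|^2b^2)^{m'}}{m'!}\Bigr)^{1/2}\le2^kZe^{|t|^2V}.\tag{3.3}$$

In the domain $\{|t|<t_0\}\setminus[1/2,1]$, the harmonic measure of the outer circle at zero tends to zero as $t_0\to\infty$. Choose $t_0$ so that this measure is at most $\vartheta$. Bounding the subharmonic function $\log|G|$ at zero by its boundary values, using (3.2) and (3.3), proves the lemma. ∎

**Proof of Lemma 3.1.** 1°. *Duality.* For $F\in L_2(P_0)$, the Hermite expansion gives

$$\Phi(\theta):=E_\theta F=\sum\varphi_m\theta^m,\qquad \sum m!\,\varphi_m^2=E_0F^2.$$

We claim that if $E_0F^2\le N$ and $|\Phi|\le1$ on $\mathcal B$, then

$$N^{-1}\rho_k^{2k}\sum_{|m|=2k}|\varphi_m|\,|E_\tau\xi(\tau)^m|\le C^k,\qquad k\ge1.\tag{3.4}$$

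Given this, symmetry of $\nu_\pm$ and (2.5) imply $|E_0FX|\le\sum_{k\ge1}(C\epsilon^2)^k<\beta/2$ for small $\epsilon$.

Consider the sum of the absolutely convex hull of $\{\Lambda_\theta-1:\theta\in\mathcal B\}$ and the open ball of radius $N^{-1/2}$ in $L_2(P_0)$. If $2X/\beta$ lay outside this open convex set, separation would give $F$ with

$$\sup_{\mathcal B}|\Phi-\Phi(0)|+N^{-1/2}\|F\|_2=1,\qquad E_0FX\ge\beta/2.$$

Centering $F$ contradicts the preceding bound. So $2X/\beta$ lies in the set, which is (3.1). It remains to prove (3.4).

2°. *Types.* The type of $m$ is the sequence $d=(d_r)$, where $d_r$ is the degree of $m$ at level $r$. Fix a type with $\sum d_r=2k$. Let $\bar r$ be the largest level with $d_r>0$, and put

$$h=h_{\bar r},\qquad H=\prod_r h_r^{d_r}.$$

Let $\Gamma_d$ be the set of $m$ of this type for which $\xi(\tau)^m$ is not identically zero.

If $I$ has level $\bar r$, the condition $\xi_I(\tau)\ne0$ confines $\tau$ to an interval of length $Sh$. As $\tau$ ranges over that interval, only boundedly many coordinates of each level $r\le\bar r$ can be nonzero. Thus $I$ occurs in at most $C^k$ members of $\Gamma_d$. Together with (W3) and the multinomial theorem, this gives

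$$|\Gamma_d|\le C^kD/h,\qquad m!\ge C^{-k}d!,\qquad |E_\tau\xi(\tau)^m|\le C^k(h/D)\,n^kH^{1/2}\tag{3.5}$$

for $m\in\Gamma_d$. Greedy colouring splits $\Gamma_d$ into at most $C^k$ classes, within each of which the supports at level $\bar r$ are disjoint. Each class has private variables at level $\bar r$.

3°. *One type.* Assume $k\le L$. Put $r_0=\log_2(D/\delta_k)$, so that $r_0\asymp R$ by (2.1), and define

$$z=\bar r-r_0,\qquad s=\sum_r d_r(r-r_0)\le2kz.$$

Apply Lemma 3.2 to each class, using the smaller box

$$b_r=\bar b_rw_r^{-1/2},\qquad w_r=\max(1,R2^{-\alpha r}).$$

For this box, $V\le C\sum_r(L/R)2^{-\alpha r}\le Ck$ and $V'\le CL2^{-2\alpha\bar r}$. With $T=2^{1+2\alpha\bar r}$, we can take

$$j=\lceil CL/(1+\bar r)\rceil\le Ck(1+|z|).$$

By (3.5), $Z^2\le C^kb^{2d}/(h\,d!)$. The contribution of the type to (3.4) is therefore at most

$$C_\vartheta^k(1+|z|)\,A_d^{1-\vartheta}B_d^\vartheta,$$

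where, using $\rho_k^{2k}=\delta_k^{2\alpha k-1}=(\lambda_k/n)^k\delta_k^{-k-1/2}$,

$$\begin{aligned}A_d&=\rho_k^{2k}\,hH^{-\alpha}w^{d/2}=2^{-z+\alpha s}\,w^{d/2},\\ B_d&=\rho_k^{2k}\,n^k(hH/d!)^{1/2}=2^{-(z+s)/2}(\lambda_k^{2k}/d!)^{1/2}.\end{aligned}$$

We choose $\vartheta$ from three fixed values.

- If $s\ge0$, then $z\ge0$. Take $\vartheta=1$.
- If $s<0\le z$, take $\vartheta=1/2$. The exponent of 2 is $-3z/4-(\alpha/2-1/4)|s|$.
- If $z<0$, then $|s|=\sum d_r(r_0-r)\ge2|z|$. Since $\alpha>1/2$, a small fixed $\vartheta$ makes the exponent of 2 at most $-2c(|s|+|z|)$, with $0<c\le\alpha$. Moreover $w_r\le C2^{c(r_0-r)}$ for $r\le r_0$, because $R\le Cr_0$. Hence $w^d\le C^k2^{c|s|}$.

In every case the contribution is at most

$$C^k\,2^{-c(|s|+|z|)}\prod_r\Bigl\{\frac{(\lambda_kw_r)^{d_r}}{d_r!}\Bigr\}^{\vartheta/2}.\tag{3.6}$$

4°. *Summation.* The quantity $\sum d_r|r-r_0|$ is at most $|s|+4k|z|$, and also at most $|s|+4kr_0$. Using the first bound when $u=k$ and the second when $u=R$, we get

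$$u^{-1}\sum_r d_r|r-r_0|\le4(|s|+|z|)+Ck.$$

So (3.6) is at most $C^k\prod_r(x_r^{d_r}/d_r!)^{\vartheta/2}$, where $x_r=\lambda_kw_r2^{-c|r-r_0|/u}$ and we may take $c\le\alpha/2$. Since $\lambda_kR\,2^{-cr_0/u}=k(R/u)2^{-cr_0/u}\le Ck$,

$$x_r\le\lambda_k2^{-c|r-r_0|/u}+Ck\,2^{-\alpha r/2}.$$

As $\lambda_k\ge1$ and $\lambda_ku=k$, it follows that $\sum_r(x_r+x_r^{\vartheta/2})\le Ck$.

We now use the inequality

$$\sum_{i\ge0}(x^i/i!)^{\vartheta/2}\le\exp\{C_\vartheta(x+x^{\vartheta/2})\},\qquad x\ge0.\tag{3.7}$$

For $x\le1$ it holds because the sum is at most $1+C_\vartheta x^{\vartheta/2}$. For $x>1$ it follows from $x^i/i!\le2^{-i}e^{2x}$. Multiplying (3.7) over $r$, for each of the three values of $\vartheta$, bounds the sum over all types by $C^k$. This proves (3.4) for $k\le L$.

For $k>L$, Cauchy–Schwarz and (3.5) bound the contribution of a type by $C^k\rho_L^{2k}n^k(hH/d!)^{1/2}$. Since $nD\rho_L^2\le CL\le Ck$, this is at most $C^k\prod_r\{(k2^{-r})^{d_r}/d_r!\}^{1/2}$. Another application of (3.7) completes the proof. ∎

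## 4. Illustration: the sum of squared jumps

For $1\le K\le1/\Delta$, let $\mathcal F_K$ be the set of $f\in\mathcal F(\Delta)$ with at most $K$ jumps. Let $r_K$ be the infimum of those $r$ for which $\mathcal H$ can be tested against $\{f\in\mathcal F_K:\sqrt{\gamma(f)}\ge r\}$ with maximal error probabilities summing to at most $1/2$. Put $\kappa_0=\infty$ and

$$\kappa_k=\frac{4(\alpha+1)}{(4\alpha+2-\frac1k)(4\alpha+2-\frac1{k+1})},\qquad \kappa_\infty=\frac{\alpha+1}{(2\alpha+1)^2}.$$

The sequence $\kappa_k$ decreases strictly to $\kappa_\infty$.

**Corollary 4.1.** *Uniformly in $K$ and $\Delta$,*

$$r_K\asymp\min_{k\le L}K^{1/2-1/(2k)}\rho_k.\tag{4.1}$$

*In particular, if $K\asymp n^\kappa$ with $0\le\kappa<1/(2\alpha+1)$ fixed, then*

$$r_K\asymp\begin{cases}\sqrt K\,(\log n/n)^{\alpha/(2\alpha+1)},&\kappa<\kappa_\infty,\\ \sqrt K\,n^{-\alpha/(2\alpha+1)},&\kappa=\kappa_\infty,\\ K^{1/2-1/(2k)}\,n^{-(2\alpha k-1)/((4\alpha+2)k-1)},&\kappa_k\le\kappa\le\kappa_{k-1}.\end{cases}$$

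For $\alpha=1$, the first three of the infinitely many zones are as follows.

| Range of $\kappa$ | Degree of the statistic | $r_K$ |
|---|---|---|
| $16/55\le\kappa<1/3$ | 2 | $n^{-1/5}$ |
| $48/187\le\kappa\le16/55$ | 4 | $K^{1/4}n^{-3/11}$ |
| $96/391\le\kappa\le48/187$ | 6 | $K^{1/3}n^{-5/17}$ |

The elbows accumulate at $\kappa=2/9$. Below that point, $K$ equal jumps must be as large, up to a constant, as a single detectable jump.

**Proof.** The upper bound in (4.1) follows from Theorem 2.1(i) and $\|a\|_{2k}\ge K^{1/(2k)-1/2}\|a\|_2$. For the lower bound, apply Theorem 2.1(ii) to a vector of $\lfloor cK\rfloor$ entries, each equal to $c\min_kK^{-1/(2k)}\rho_k$.

If $\lfloor cK\rfloor=0$, the right side of (4.1) is at most $C\delta_*^\alpha$, and a single jump suffices. Take a step of size $c'\delta_*^\alpha$ minus its projection at scale $D$. Place it uniformly at one of $\asymp1/D$ points of $[1/4,3/4]$, chosen so that the supports are disjoint. These functions lie in $\mathcal F_1$ by (W2). The χ² divergence from $f=0$ is at most $CD\exp(Cc'^2L)$, which tends to zero for small $c'$.

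Now let $K\asymp n^\kappa$. Since $1\le\lambda_k\le k$, (1.2) gives $K^{-1/(2k)}\rho_k\asymp\lambda_k^{\alpha/(2\alpha+1)}n^{-e_k}$ uniformly in $k\le L$, where

$$e_k=\frac\alpha{2\alpha+1}+\frac{\kappa-\kappa_\infty}{2k}-\frac{\kappa_\infty}{2k\{(4\alpha+2)k-1\}}.$$

We have $e_k\ge e_{k+1}$ exactly when $\kappa\ge\kappa_k$, and $\lambda_k=1$ for fixed $k$ and large $n$. This gives the third case. If $\kappa=\kappa_\infty$, every term is at least $cn^{-\alpha/(2\alpha+1)}$, and $k\asymp\sqrt L$ attains this order. If $\kappa<\kappa_\infty$, the bound $\lambda_k\ge L/R^2$ shows that every term is at least $c\delta_*^\alpha R^{-1}e^{cR}\ge c'\delta_*^\alpha$, and $k=L$ attains this order. ∎

For estimation, we measure error on the scale of $\sqrt\gamma$, so that no bound on the jump sizes is needed. Define

$$\mathcal R_K^2=\inf_{\hat\gamma\ge0}\ \sup_{f\in\mathcal F_K}E\bigl(\sqrt{\hat\gamma}-\sqrt{\gamma(f)}\bigr)^2 .$$

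**Theorem 4.2.** *Uniformly in $K$ and $\Delta$, with $\rho_1=n^{-(2\alpha-1)/(4\alpha+1)}$,*

$$c\,r_K+c\min\{\sqrt K\delta_*^\alpha/L,\ \rho_1\}\le\mathcal R_K\le C\min\{\sqrt K\delta_*^\alpha,\ \rho_1\}.$$

*The upper bound is attained by either thresholding or the positive part of a weighted χ² statistic.*

Put $\kappa^*=2(\alpha+1)/\{(2\alpha+1)(4\alpha+1)\}$, which lies between $\kappa_\infty$ and $\kappa_1$. When $K\asymp n^\kappa$, a weighted χ² estimate, of the kind Johnstone (2001) suggested, is rate minimax for $\kappa>\kappa^*$. Thresholding is rate minimax for $\kappa<\kappa_\infty$, and within a factor $L$ of minimax for $\kappa_\infty\le\kappa\le\kappa^*$.

For $\kappa_\infty<\kappa<\kappa_1$, the maximum of the $e_k$ exceeds both $e_1$ and $\alpha/(2\alpha+1)$. In that range $\mathcal R_K/r_K$ grows as a positive power of $n$.

**Proof.** 1°. *Weighted χ².* Choose a bounded kernel $\omega$ supported on $[-1,1]$ and orthogonal to polynomials of degree below $q$. Normalize it so that $\Omega(x)=\int_x^\infty\omega$ has $\int\Omega^2=1$. For $h\le\Delta/2$ and $h\le x\le1-h$, put

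$$Z(x)=h^{-1}\int\omega\bigl((t-x)/h\bigr)\,dY(t).$$

As in (W1), $EZ(x)=Z_0(x)+O(h^\alpha)$, where $Z_0(x)=\sum a_j\Omega((\tau_j-x)/h)$. The summands have disjoint supports, so $h^{-1}\|Z_0\|_2^2=\gamma$. The noise in $Z$ has variance $\varsigma^2\asymp1/(nh)$ and is independent at points more than $2h$ apart.

The centered weighted χ² statistic $\tilde\gamma=h^{-1}\int(Z^2-\varsigma^2)$ thus has a mean $\mu$ and a variance satisfying

$$|\sqrt\mu-\sqrt\gamma|\le Ch^{\alpha-1/2},\qquad \operatorname{Var}\tilde\gamma\le C(\mu\varsigma^2+\varsigma^4/h).$$

Now $(\sqrt{\tilde\gamma_+}-\sqrt\mu)^2$ is bounded by both $|\tilde\gamma-\mu|$ and $(\tilde\gamma-\mu)^2/\mu$. Use the first bound if $\mu\le\varsigma^2h^{-1/2}$, and the second otherwise. The risk of $\tilde\gamma_+$ is at most $C(h^{2\alpha-1}+n^{-1}h^{-3/2})$, which is of order $\rho_1^2$ at $h=\delta_1/2$.

2°. *Thresholding.* Take $h=\delta_*/2$, so that $\varsigma^2\asymp h^{2\alpha}/L$. Put $\tilde Z=Z1\{|Z|>C_2h^\alpha\}$ and $\hat\gamma=h^{-1}\|\tilde Z\|_2^2$. Within distance $h$ of a jump, $E(\tilde Z-Z_0)^2\le Ch^{2\alpha}$. Elsewhere it is at most $Ch^{2\alpha}/n$ if $C_2$ is large. The risk is at most $h^{-1}E\|\tilde Z-Z_0\|_2^2\le CKh^{2\alpha}$.

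3°. *Lower bound.* Turning an estimator into a test and applying Markov's inequality gives $\mathcal R_K\ge cr_K$. This settles the case of bounded $K$.

Otherwise put $K'=c_3K$, with $c_3$ small, and assume that $K'$ is large. Let $\chi$ be smooth, even, compactly supported and equal to one on $[-2,2]$. Define

$$\Psi(x)=(2\pi)^{-1}\sum_{j\in\mathbb Z}\chi(j/L)e^{\mathrm ijx},\qquad |x|\le\pi.$$

Then $\int G\Psi''=G''(0)$ for trigonometric polynomials $G$ of degree at most $2L$. By Poisson summation, $|\Psi''(x)|\le CL^3(1+L|x|)^{-6}$.

Take $\epsilon$ from Proposition 2.2 with $\eta=1/10$, and set

$$A=\frac\epsilon2\min\{\rho_L,\ L\rho_1/\sqrt{K'}\},\qquad \varrho=\sqrt{K'}A/L.$$

Let $\nu_\pm$ be the images of the measures $K'L^{-2}(\Psi'')_\pm\,dx$ under $x\mapsto A\sin x$. They are symmetric, and

$$\nu_\pm(\mathbb R)\le CK',\qquad \int a^2d\nu_\pm\le C\varrho^2,\qquad \int a^4d\nu_\pm\le C\varrho^4/K'.$$

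The moment of order $2k$ of $\nu_+-\nu_-$ is $2\varrho^2$ for $k=1$ and zero for $2\le k\le L$. For $k>L$ its absolute value is at most $nA^{2k}\le(2A)^{2k}$. So Proposition 2.2 applies when $c_3$ is small.

Under $\Pi_\pm$, the variable $\gamma(f)$ has mean $\int a^2d\nu_\pm$ and variance at most $C\varrho^4/K'$. The expected number of jumps is at most $CK'\le K/10$. Under either prior, therefore, with probability at least $4/5$, we have $f\in\mathcal F_K$ and $\gamma(f)$ lies within $\varrho^2/2$ of its mean.

The two means differ by $2\varrho^2$ and are at most $C\varrho^2$. The corresponding sets of values of $\sqrt\gamma$ are thus at least $c\varrho$ apart. Every test between these two subsets of $\mathcal F_K$ has maximal error probabilities summing to at least $1/2$. Hence $\mathcal R_K\ge c\varrho$, which is the stated bound. ∎

**Remarks.** 1. The proof shows why testing and estimation separate. A large fourth or sixth power sum establishes that jumps are present. But two distributions of jump sizes can agree in many such sums and still differ in $\gamma$, and the smooth part can conceal that difference.

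2. For integer $\alpha$, one may prefer the smaller class in which $g^{(\alpha-1)}$ is Lipschitz. The upper bounds are unaffected. For the lower bounds, multiply the box used at order $k$ in Section 3.1 by $c(1+|r-r_0|)^{-2}$, and let $\mathcal B$ be the union of these boxes. The exponential decay in step 4° absorbs the new factor at the cost of replacing $\rho_k$ by $\rho_k/u^2$. The three-case formula in Corollary 4.1 then still holds for $\kappa\ne\kappa_\infty$.

3. We have not determined the exact logarithmic factor in $\mathcal R_K$ for $\kappa_\infty\le\kappa\le\kappa^*$. We also leave open the detection boundary for $\Delta<\delta_*$, although the weighted χ² bound in step 1° needs only $\Delta\ge\delta_1$. The restriction $\alpha>1/2$ is the range in which every $g\in\mathcal H$ has zero quadratic variation.

## Appendix

**Proof of (2.1).** The identity $\lambda_k=k/u$ is immediate. The sequence $\delta_k$ is increasing and lies in $[n^{-1},\delta_*]$, so $e^{-R/2}\le\delta_k^{1/(2k)}\le e^{-cR}$. The remaining assertions follow from

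$$n\delta_k^{2\alpha+1}=\lambda_k\delta_k^{1/(2k)},\qquad (\delta_*/\delta_k)^{2\alpha+1}=(L/\lambda_k)\,\delta_k^{-1/(2k)},\qquad 1\le L/\lambda_k\le R^2.$$

**Proof of (W1)–(W3).** By Whitney's theorem, on an interval of length $h$ each $g\in\mathcal H$ is within $Ch^\alpha$ of a polynomial of degree below $q$. The vanishing moments then give (W1).

For (W2), the terms of scale $h'$ contribute at most $Cc\,(h')^\alpha\min\{1,(h/h')^q\}$ to a $q$th difference at step $h$. Summing over dyadic $h'$ gives $Cc\,h^\alpha$.

The first two assertions of (W3) are immediate. For the last, rescale so that $h=1$. The sum of squares over all $|I|\le1$ is the squared $L_2$ distance from $1_{[\tau,\infty)}$ to its projection on the scaling functions of scale one. That projection has a Lipschitz constant bounded uniformly in $\tau$, so the distance is bounded below. The terms with $|I|\le2^{-p}$ contribute at most $C2^{-p}$, and it suffices to take $p$ large.
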